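# The Simulation Cost of Neural-Network-Based Engression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engression fits a conditional generator $Y=f(X,\varepsilon)$ by minimizing an energy score simulated from $m$ noise draws per observation. Existing analyses bound the resulting Monte Carlo error from above. We determine its effect on the convergence rate. Consider uniform noise, compositional generators with approximation exponent $\rho$, and ReLU networks penalized by description length. Under the best penalty in the usual range, the worst-case excess risk is of order
$$n^{-\rho/(\rho+1)}+(nm)^{-2\rho/(3\rho+2)},$$
up to logarithms. The second term is polynomially smaller than in earlier bounds, and it cannot be improved. For fixed $m$, we prove a lower bound of the same form under the ordinary sparsity penalty. We also construct a different loss that removes the second term with two draws per observation and no tuning parameter.

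## 1 Introduction

Many prediction problems call for the whole conditional distribution of a response $Y\in\mathbb R^p$ given covariates $X\in\mathbb R^d$. For local smoothing methods, optimal rates under proper scoring rules are known (Pic et al., 2023; Kunkel et al., 2026). Engression (Shen and Meinshausen, 2025) instead trains a neural generator $f(X,\varepsilon)$ under the energy score. The score of a network has no closed form, so it is simulated from $m$ noise draws for each of the $n$ observations. This raises the question of how large $m$ must be.

Chen, Guo and Shen (2026), henceforth CGS, study compositional generators with smoothness-to-dimension ratio $\gamma$. They prove the rate $n^{-\gamma/(2\gamma+1)}$, both for every $m\ge2$ and for the exact loss, and conclude that simulation leaves the rate unchanged. Huang et al. (2026) obtain the same rate for Hölder generators. Localized bounds that improve as $m$ grows are due to Chai et al. (2026) and Tan et al. (2026).

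If networks of size $N$ reach excess risk $N^{-\rho}$, the bound of Chai et al. reads $N^{-\rho}+N/n+\sqrt{N/(nm)}$. Its optimum is
$$n^{-\rho/(\rho+1)}+(nm)^{-\rho/(2\rho+1)}.\tag{1}$$
The square root does not localize, because very different generators can have the same distribution. To our knowledge, neither a smaller Monte Carlo term for unrestricted networks nor a lower bound has been available.

This paper supplies both. Up to logarithms, the results compare as follows.

| | Rate for fixed $m$ | Draws for the rate $n^{-\rho/(\rho+1)}$ |
|---|---|---|
| Bound (1) | $n^{-\rho/(2\rho+1)}$ | $n^{\rho/(\rho+1)}$ suffice |
| Energy loss (Theorem 3) | $n^{-2\rho/(3\rho+2)}$, exact | $n^{\rho/(2\rho+2)}$, necessary and sufficient |
| New loss (Theorem 4) | $n^{-\rho/(\rho+1)}$ | $2$ |

These two theorems concern networks penalized by description length. Theorem 5 shows that simulation also changes the exponent for ordinary sparse networks. It shows as well that the CGS rate is exact for their estimator in the worst case over noise distributions.

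The explanation is that a network can scramble its noise input, so a global minimizer always overfits the simulated draws. We compute the gain from this overfitting and show that it is Lipschitz in the energy distance. Most of the gain is therefore shared by all good candidates, and only its square enters the excess risk.

We use complexity regularization as in Barron and Cover (1991). Paying $\log(1/v)$ for a seed that realizes an event of probability $v$ is a random coding idea. It was applied to denoising by Donoho (2002) and to label memorization by Manoj and Srebro (2023); see also Zhu and Srebro (2025) on overfitting by description-length rules. Exponential averages of simulated losses arise in pseudo-marginal sampling (Andrieu and Roberts, 2009; Frazier et al., 2024). Here they arise from minimization with the noise held fixed.

Section 2 describes the model and Section 3 the networks. Section 4 gives the rates and the decomposition behind them. Section 5 concludes, and Section 6 contains the proofs.

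*Notation.* We write $|\cdot|$ for the Euclidean norm and $e_1$ for the first unit vector. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the dimensions, the model class and the fixed constants of the network classes. The relation $a\lessapprox b$ means $a\le Cb\log^Cn$, and $a\approx b$ means that this holds in both directions. Throughout, $n$ is sufficiently large and $2\le m\le n$.

## 2 Statistical setting

We observe $n$ independent copies $(X_i,Y_i)$ of
$$Y=f^*(X,\varepsilon)\in\mathcal Y=[-B,B]^p.$$
The covariate $X$ has an arbitrary law $P_X$ on $[0,1]^d$. The noise $\varepsilon$ is independent of $X$ and, except in Theorem 5(b), uniform on $[0,1]^k$. Let $P_{f|x}$ be the law of $f(x,\varepsilon)$.

Put
$$h(y,z,z')=\tfrac12\big(|y-z|+|y-z'|-|z-z'|\big)\ge0.$$
The energy loss is $\mathcal L(P,y)=\mathbb E\,h(y,Z,Z')$, with $Z,Z'$ independent draws from $P$. Given independent copies $\varepsilon_{ij}$ of $\varepsilon$, independent of the data, the training criterion is
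$$\mathcal R_n^{(m)}(f)=\frac1n\sum_{i=1}^n\frac1{m(m-1)}\sum_{j\ne j'}h\big(Y_i,f(X_i,\varepsilon_{ij}),f(X_i,\varepsilon_{ij'})\big).$$
Apart from a factor $\sqrt p$, this is the criterion of CGS. The excess risk is
$$\Delta(f)=\mathbb E\,\mathcal L(P_{f|X},Y)-\mathbb E\,\mathcal L(P_{f^*|X},Y).$$

By Schoenberg's theorem, there is a map $\phi$ into a Hilbert space with $\phi(0)=0$ and $\|\phi(y)-\phi(z)\|^2=|y-z|$. Let $\mu_P=\int\phi\,dP$. Then $D(P,Q)=\|\mu_P-\mu_Q\|$ is the energy distance, up to normalization, and
$$h(y,z,z')=\langle\phi(z)-\phi(y),\phi(z')-\phi(y)\rangle,\qquad \Delta(f)=\mathbb E\,D^2(P_{f|X},P_{f^*|X}).$$

## 3 Deep neural network classes

A network is a finite sequence of affine layers separated by ReLU activations. Its output is truncated coordinatewise to $[-B,B]$.

**Sparse networks.** Let $s(f)$ be the number of nonzero coefficients of $f$. The class $\mathcal S_s$ consists of the networks with depth $L=\lceil C_1\log_2n\rceil$, arbitrary widths, real coefficients in $[-1,1]$ and $s(f)\le s$.

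CGS use the subclass $\mathcal F_{\rm NN}(N)$ with width $C_2N$ and $s=C_3N\log_2n$. The constants $C_1,C_2,C_3$ are fixed and sufficiently large. Lemma 5 of Schmidt-Hieber (2020), applied after deleting inactive units, gives
$$\log\mathcal N(n^{-A},\mathcal S_s,\|\cdot\|_\infty)\le C_A\,s\log^2n,\qquad 1\le s\le n^2,\tag{2}$$
for every fixed $A>0$. This covering bound also holds before truncation.

**Finitely described networks.** Let $\mathcal F$ be the countable set of all networks with dyadic rational coefficients. For $f\in\mathcal F$, let $\Lambda_f\ge1$ bound its Lipschitz constant. For an integer $a\ge3$, put
$$S_a(u)=2\operatorname{dist}(au,\mathbb Z),\qquad f^{[a]}(x,\varepsilon)=f(x,S_a(\varepsilon)),$$
where $S_a$ acts coordinatewise. Since $S_a$ preserves the uniform law, $f^{[a]}$ and $f$ generate the same distributions.

The function $f^{[a]}$ is again a network, by the sawtooth construction of Telgarsky (2016). Let $b=\lceil\log_2a\rceil$ and $a'=a2^{-b}$, and place the following layers in front of $f$:

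- one layer $(x,\varepsilon)\mapsto(x,a'\varepsilon,a'\varepsilon-\frac12)$;
- $b$ copies of $(x,v,w)\mapsto(x,2v-4w,2v-4w-\frac12)$;
- one layer $(x,v,w)\mapsto(x,2v-4w)$.

They apply the tent map $b+1$ times to $a'\varepsilon$, which yields $S_a(\varepsilon)$.

We call $\ell:\mathcal F\to[0,\infty)$ a *description length* if it has the following properties.

- **(C1)** $\sum_fe^{-\ell(f)}\le1$.
- **(C2)** Suppose that the depth, the widths and $s(f)$ are at most $s\ge2$, and that all coefficients are multiples of $2^{-b}$ in $[-2,2]$. Then $\ell(f)\le Cs(b+\log s)$.
- **(C3)** $\ell(f^{[a]})\le\ell(f)+\log a+C\log\log a$.

**Proposition 1.** *There is an explicit description length.*

*Proof.* Write the layers in order. Record a run of identical layers once, with its length and a bit indicating whether another run follows. Within a layer, record the dimensions and each distinct nonzero value $\pm a2^{-b}$, together with the positions where it occurs. Precede each list by its length, and write integers in the Elias delta code.

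This is a prefix code, so its length in nats satisfies (C1). Counting gives (C2). The code of $f^{[a]}$ adds three runs to that of $f$. They contain one integer that is at most $a$ and boundedly many integers of size $O(\log a)$. This gives (C3). ∎

Prefix Kolmogorov complexity, measured in nats, is another example. We fix any description length and define
$$\widehat f_{m,\beta}\in\operatorname*{argmin}_{f\in\mathcal F}\Big\{\mathcal R_n^{(m)}(f)+\frac{\ell(f)}{\beta n}\Big\}.$$
The minimum is attained, because the sublevel sets of $\ell$ are finite. All minimizers below are chosen measurably.

## 4 Convergence rates and error analysis

Let $\mathcal G$ be the compositional class of CGS. Its elements are maps $g_q\circ\dots\circ g_0$, where $g_i$ sends a cube in $[-K,K]^{d_i}$ into a cube in $[-K,K]^{d_{i+1}}$, with $d_0=d+k$ and $d_{q+1}=p$. Each component of $g_i$ depends on at most $t_i$ variables and has $\alpha_i$-Hölder norm at most $K$. We take $K$ sufficiently large and $B\ge K$, and set
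$$\alpha_i^*=\alpha_i\prod_{l>i}(\alpha_l\wedge1),\qquad\gamma=\min_i\alpha_i^*/t_i.$$

We consider two models.

- $\mathcal M_1$ contains all pairs $(P_X,f^*)$ with $f^*\in\mathcal G$. For this model, put $\rho=\gamma$.
- $\mathcal M_2\subset\mathcal M_1$ also requires $\mathbb P(|Y-Y'|\le r\mid X)\le Kr$ for all $r>0$, where $Y'$ is a conditionally independent copy of $Y$. For this model, put $\rho=2\gamma$.

The first model allows atoms. The second extends the Lipschitz condition that Chai et al. (2026) impose on the distribution function to any response dimension.

The lower bounds require that the hardest layer can act on the covariates.

**(S)** Some index $i$ attaining $\gamma$ satisfies $t_i\le d$ and $t_i<d_l$ for $1\le l\le q$. For $\mathcal M_2$, it also satisfies $i<q$, and $t_q\ge2$.

Nonparametric location-scale models are a typical case. No upper bound uses (S).

**Lemma 2.** *In either model and for $1\le N\le n$, some $g\in\mathcal F_{\rm NN}(N)$ has $\Delta(g)\lessapprox N^{-\rho}$. It can be chosen in $\mathcal F$ with $\ell(g)+\log(n\Lambda_g)\le CN\log^3n$.*

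**Theorem 3.** *Assume (S), and let $\mathcal M$ be $\mathcal M_1$ or $\mathcal M_2$. There is a constant $\beta_0\in(0,1]$ such that, uniformly in $2\le m\le n$ and $1/n\le\beta\le\beta_0$,*
$$\sup_{\mathcal M}\mathbb E\,\Delta(\widehat f_{m,\beta})\approx(\beta n)^{-\frac\rho{\rho+1}}+\Big(\frac\beta m\Big)^2.$$
*Consequently,*
$$\inf_{1/n\le\beta\le\beta_0}\ \sup_{\mathcal M}\mathbb E\,\Delta(\widehat f_{m,\beta})\approx n^{-\frac\rho{\rho+1}}+(nm)^{-\frac{2\rho}{3\rho+2}}.$$
*On $\mathcal M_2$, no estimator has worst-case risk below $cn^{-\rho/(\rho+1)}$.*

For fixed $m$ and the class of CGS, the exponent improves from $\gamma/(2\gamma+1)$ to $2\gamma/(3\gamma+2)$. The new exponent exceeds $1/2$ when $\gamma>2$, whereas the old one never does. On $\mathcal M_2$, the minimax exponent requires about $n^{\gamma/(2\gamma+1)}$ draws per observation. This is the square root of the budget in Corollary 4.2 of Chai et al. (2026).

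The polynomial budget is a property of the energy loss, and another loss avoids it. Independently for each $i$, draw a random Fourier feature (Rahimi and Recht, 2007),
$$b_i(z)=\tfrac58+\tfrac18\cos(\xi_i^\top z+\theta_i).$$
Here $\theta_i$ is uniform on $[0,2\pi]$, and $\xi_i$ has the Cauchy density proportional to $(1+|\xi|^2)^{-(p+1)/2}$. Then draw $T_i\sim\operatorname{Bernoulli}(2b_i(Y_i)-1)$. With $Z_{ij}=f(X_i,\varepsilon_{ij})$, let $\widetilde f$ minimize over $\mathcal F$ the criterion
$$\ell(f)-\sum_{i=1}^n\Big[\log b_i(Z_{i1})+T_i\log b_i(Z_{i2})+(1-T_i)\log\big(1-b_i(Z_{i2})\big)\Big].\tag{3}$$

**Theorem 4.** *For every $P_X$ and every measurable $f^*$ with values in $\mathcal Y$,*
$$\mathbb E\,\Delta(\widetilde f)\le C\inf_{g\in\mathcal F}\Big\{\Delta(g)+\frac{\ell(g)+\log(n\Lambda_g)}n\Big\}.$$
*In particular, $\sup_{\mathcal M}\mathbb E\,\Delta(\widetilde f)\lessapprox n^{-\rho/(\rho+1)}$ in both models.*

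Criterion (3) does not involve the compositional structure. Under (S), two draws therefore give adaptive minimax estimation on $\mathcal M_2$, up to logarithms.

We next turn to ordinary sparse networks. Let $\check f_{m,\lambda}$ minimize $\mathcal R_n^{(m)}(f)+\lambda s(f)$ over $\bigcup_s\mathcal S_s$. Let $\bar f_{m,N}$ minimize $\mathcal R_n^{(m)}$ over $\mathcal F_{\rm NN}(N)$. The latter is the estimator of CGS, with its size left free.

**Theorem 5.** *Assume (S).*

*(a) Fix $m$, on which the constants may depend, and let $C_4$ be sufficiently large. For uniform noise and every $\lambda\in[C_4n^{-1}\log^2n,\,1]$,*
$$\sup_{\mathcal M_1}\mathbb E\,\Delta(\check f_{m,\lambda})\gtrapprox\lambda^{\frac\gamma{\gamma+1}}+(n\lambda)^{-2}\gtrapprox n^{-\frac{2\gamma}{3\gamma+2}}.$$

*(b) Let $P_\varepsilon$ range over all known noise laws on $[0,1]^k$. For all $1\le N\le n$ and $2\le m\le n$,*
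$$\sup_{P_\varepsilon}\ \sup_{\mathcal M_1}\mathbb E\,\Delta(\bar f_{m,N})\gtrapprox N^{-\gamma}+\sqrt{\frac N{nm}}\gtrapprox(nm)^{-\frac\gamma{2\gamma+1}}.$$

With the exact loss, both estimators attain the faster rate $n^{-\gamma/(\gamma+1)}$; see Section 6.3. Thus the agreement that CGS found between the simulated and exact losses ends once each estimator is tuned for itself. Their bound is uniform over noise laws, and part (b) shows that for fixed $m$ it is sharp in that generality.

### 4.1 Error decomposition

CGS bound the Monte Carlo error by a supremum over the network class. We replace that step by a comparison with an exponential average.

**Lemma 6.** *Fix $X_1,\dots,X_n$. Let $\Psi:\mathcal Y^{nm}\to[0,Cn]$ be $Cn^3$-Lipschitz for the maximum norm. Write $\Psi(f)$ for its value at $(f(X_i,\varepsilon_{ij}))_{i,j}$, and put $W(f)=\mathbb E\,e^{-\Psi(f)}$. If $\widehat f$ minimizes $\Psi(f)+\ell(f)$, then for all $g\in\mathcal F$ and $A\subset\mathcal F$,*
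$$\mathbb P(\widehat f\in A)\le\frac2n+(n\Lambda_g)^Ce^{\ell(g)}\sum_{f\in A}e^{-\ell(f)}\frac{W(f)}{W(g)}.$$

For the energy loss, $W$ is expressed through the *entropic loss*
$$\mathcal L_\beta(P,y)=-\frac1\beta\log\mathbb E\,e^{-\beta U},\qquad U=\frac1{m(m-1)}\sum_{j\ne j'}h(y,Z_j,Z_{j'}),$$
where $Z_1,\dots,Z_m$ are independent draws from $P$. The difference $\Gamma=\mathcal L-\mathcal L_\beta$ is the net gain from overfitting the draws.

**Proposition 7.** *For $0<\beta\le1$, $y\in\mathcal Y$ and laws $P,Q$ on $\mathcal Y$,*
$$|\mathcal L(P,y)-\mathcal L(Q,y)|\le C\,D(P,Q),\qquad|\Gamma(P,y)-\Gamma(Q,y)|\le C\,\frac\beta m\,D(P,Q).$$

Together, these results yield an oracle inequality that needs no smoothness.

**Theorem 8.** *For $0<\beta\le\beta_0$, every $P_X$, every measurable $f^*$ with values in $\mathcal Y$ and every $g\in\mathcal F$,*
$$\mathbb E\,\Delta(\widehat f_{m,\beta})\le\underbrace{3\Delta(g)}_{\text{approximation}}+\underbrace{C\,\frac{\ell(g)+\log(n\Lambda_g)}{\beta n}}_{\text{stochastic}}+\underbrace{C\,(\beta/m)^2}_{\text{Monte Carlo}}.$$

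A uniform deviation argument would give $\sup_\ell\{\sqrt{\ell/(nm)}-\ell/(\beta n)\}=\beta/(4m)$ in place of the last term.

## 5 Conclusion

A fixed simulation budget changes the convergence exponent of engression. Under a description-length penalty, the loss in rate is smaller than earlier bounds indicated, and Theorem 3 identifies it for every budget. A suitable two-draw loss avoids it altogether.

The results concern global minimizers with the noise held fixed. They give no efficient algorithm and do not cover training that refreshes the noise at each step. The lower bounds do not cover penalties weaker than the stated ranges. Nor do they apply to architectures that force the generator to be unique, such as the monotone networks of arXiv:2612.09302. We do not know whether the sparsity penalty attains the lower bound in Theorem 5(a).

## 6 Proofs and additional results

### 6.1 Auxiliary results

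Polarization gives
$$2\langle\phi(y)-\phi(z),\phi(y')-\phi(z')\rangle=|y-z'|+|z-y'|-|y-y'|-|z-z'|.\tag{4}$$
The right side is at most $2|y-z|$ in absolute value. It is also a mixed second difference of the norm. Hence it is at most $C|y-z||y'-z'|/|y-y'|$ in absolute value when $|y-z|+|y'-z'|\le|y-y'|/2$.

Let $\mathcal A$ be the space of restrictions to $\mathcal Y$ of functions in the Sobolev space $H^{(p+1)/2}(\mathbb R^p)$. Since $(p+1)/2>p/2$, we have $\|uv\|_{\mathcal A}\le C\|u\|_{\mathcal A}\|v\|_{\mathcal A}$. The Euclidean norm lies locally in $H^s$ for all $s<p/2+1$. So the functions $|\cdot-y|$, $y\in\mathcal Y$, are bounded in $\mathcal A$.

**Lemma 9.** *Let $P,Q$ be laws on $\mathcal Y$, and let $\nu=P-Q$ have Fourier transform $\widehat\nu$.*

*(a) $|\int u\,d\nu|\le C\|u\|_{\mathcal A}D(P,Q)$.*

*(b) For Cauchy $\xi$, the quantity $D_0^2=\mathbb E|\widehat\nu(\xi)|^2$ satisfies $cD_0\le D(P,Q)\le CD_0$.*

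*(c) If $\|f-f^*\|_\infty\le\delta$, then $\Delta(f)\le C\delta$. On $\mathcal M_2$, also $\Delta(f)\le C\delta^2\log(2+1/\delta)$.*

*Proof.* We have $D^2=c_p\int|\widehat\nu(\xi)|^2|\xi|^{-p-1}d\xi$ (Székely and Rizzo, 2013), so $D_0\le CD$. Fourier inversion and Cauchy–Schwarz give $|\int u\,d\nu|\le C\|u\|_{\mathcal A}D_0$, which proves (a).

Taking $u(z)=e^{\mathrm i\xi^\top z}-1$ gives $|\widehat\nu(\xi)|\le C|\xi|D_0$ for $|\xi|\le1$. Splitting the integral for $D^2$ at $|\xi|=1$ proves (b).

For (c), fix $x$ and generate $Y=f^*(x,\varepsilon)$ and $Z=f(x,\varepsilon)$ from the same noise. With an independent copy $(Y',Z')$,
$$D^2=\mathbb E\langle\phi(Y)-\phi(Z),\phi(Y')-\phi(Z')\rangle\le C\,\mathbb E\min\{\delta,\delta^2/|Y-Y'|\}$$
by (4). Both bounds follow. ∎

**Lemma 10.** *Assume (S). Let $g_0=0$ for $\mathcal M_1$ and $g_0=\varepsilon_1e_1$ for $\mathcal M_2$. For every large $N$, the model contains at least $e^{cN}$ generators $f_\sigma$, with uniform $P_X$ and excess risks $\Delta_\sigma$, such that:*

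*(a) $|f_\sigma-g_0|\le N^{-\gamma}$ everywhere.*

*(b) The sets $A_\sigma=\{f:\Delta_\sigma(f)\le cN^{-\rho}\}$ are disjoint.*

*(c) If $s\ge1$ and $s\log^3n\le N\le n^2$, then $\inf_{f\in\mathcal S_s}\Delta_\sigma(f)\ge c'N^{-\rho}$ for some $\sigma$.*

*Moreover, the minimax risk on $\mathcal M_2$ is at least $cn^{-2\gamma/(2\gamma+1)}$.*

*Proof.* We adapt the bump construction of Schmidt-Hieber (2020). Take $i$ from (S), and put $t=t_i$ and $J=\lceil N^{1/t}\rceil$. Let $\psi\ne0$ be smooth, $[0,1]$-valued and supported in $(0,1)^t$. For a binary array $\sigma$ indexed by $\{0,\dots,J-1\}^t$, set
$$v_\sigma(x)=J^{-\alpha_i}\sum_u\sigma_u\psi\big(J(x_1,\dots,x_t)-u\big),\qquad w_\sigma=v_\sigma^{\alpha_i^*/\alpha_i}\le N^{-\gamma}.$$
Define
$$f_\sigma=w_\sigma e_1\ \text{ for }\mathcal M_1,\qquad f_\sigma=\{\varepsilon_1+w_\sigma\varepsilon_1(1-\varepsilon_1)\}e_1\ \text{ for }\mathcal M_2.$$
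Then (a) holds.

These maps lie in $\mathcal G$. The layers before $i$ copy the required inputs, layer $i$ computes $v_\sigma$, and each later layer $l$ raises it to the power $\alpha_l\wedge1$. For $\mathcal M_2$, one further coordinate carries $\varepsilon_1$ to the last layer. In that case, the first coordinate of $Y$ has conditional density $1+O(N^{-\gamma})$ on $[0,1]$, so $f_\sigma$ belongs to the model.

By the Varshamov–Gilbert bound, $e^{cN}$ arrays differ pairwise in at least $J^t/8$ places. The squared energy distance at $x$ equals $|w_\sigma-w_{\sigma'}|$ in the first model. In the second, it is at least $c|w_\sigma-w_{\sigma'}|^2$, by Lemma 9(a) applied to the first coordinate. Its average is therefore at least $cN^{-\rho}$, and the triangle inequality gives (b).

For (c), apply (2) with $A>2\rho$. The cover has $e^{o(N)}$ elements, so it misses some $A_\sigma$. The claim follows because $\Delta_\sigma$ is Lipschitz in the supremum norm.

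Finally, in $\mathcal M_2$ the Kullback–Leibler divergence of each sample law from that under $g_0$ is at most $CnN^{-2\gamma}$. Fano's inequality, with $N$ a large multiple of $n^{1/(2\gamma+1)}$, gives the minimax bound. ∎

We also use two standard facts.

**(F1)** If $V$ is centered and $\mathbb EV^4\le C(\mathbb EV^2)^2$, then $\mathbb E|V|\ge c\sqrt{\mathbb EV^2}$ and $\mathbb P(V\le-c\sqrt{\mathbb EV^2})\ge c$. This follows from the Hölder and Paley–Zygmund inequalities.

**(F2)** (Klein and Rio, 2005.) Consider finitely many functions $u$ with $|u|\le b$ and variance at most $v$. Let $\bar u$ be the mean over $n$ i.i.d. observations, and let $\Phi=\max_u(\mathbb Eu-\bar u)$. With probability at least $1-e^{-x}$,
$$\Phi\ge\tfrac12\mathbb E\Phi-C\sqrt{vx/n}-Cbx/n.$$

### 6.2 Proofs in Section 4

**Proof of Lemma 2.** We use the approximation theorem of Schmidt-Hieber (2020), corrected by Schmidt-Hieber and Vu (2024), in the form of Lemma 3 of CGS. Take all their $N_i$ proportional to $N$, and replace their accuracy parameter $n$ by a large fixed power of $n$. This gives $g\in\mathcal F_{\rm NN}(N)$ with $\|g-f^*\|_\infty\le CN^{-\gamma}$.

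The network is $e^{C\log^2n}$-Lipschitz in its input and in its coefficients. Rounding the coefficients to $C\log^2n$ binary digits therefore preserves the error bound. Now apply (C2) and Lemma 9(c). ∎

**Proof of Lemma 6.** The noise array $\mathcal E=(\varepsilon_{ij})$ is uniform on $[0,1]^J$, where $J=nmk$. Partition this cube into cubes of side $1/M$, with $M=\lceil Cn^3\Lambda_g\rceil$, so that $\Psi(g)$ oscillates by at most $1$ on each.

Group the small cubes by the integer part of the infimum of $\Psi(g)$ on them. There are at most $Cn$ groups. Hence some group $E$, with volume $v$ and label $t$, satisfies
$$\Psi(g)\le t+2\ \text{ on }E,\qquad e^{-t}v\ge W(g)/(Cn).\tag{5}$$
In particular, $\log(1/v)\le Cn$.

We look for a small $a$ with $S_a(\mathcal E)\in E$. For an interval $I$, the periodic function $u\mapsto\mathbf 1\{2\operatorname{dist}(u,\mathbb Z)\in I\}$ is the indicator of at most two arcs. Its $l$-th Fourier coefficient is therefore at most $2/(\pi|l|)$ in modulus. Let $u$ be uniform, let $a\ne a'$ be primes, and let $I,I'$ have length $1/M$. Parseval's identity gives
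$$\mathbb P\big(S_a(u)\in I,\ S_{a'}(u)\in I'\big)\le\frac1{M^2}+\sum_{l\ne0}\frac4{\pi^2aa'l^2}=\frac1{M^2}\Big(1+\frac{4M^2}{3aa'}\Big).$$
Suppose that $a,a'>a_0=2M\sqrt{nJ}$. Multiplying over coordinates and summing over pairs of cubes gives
$$\mathbb P\big(S_a(\mathcal E)\in E,\ S_{a'}(\mathcal E)\in E\big)\le(1+1/n)v^2.$$

Each single event has probability $v$. Consider the first $T=\lceil n/v\rceil$ primes above $a_0$. By Chebyshev's inequality, one of them satisfies $S_a(\mathcal E)\in E$, except with probability at most $1/(Tv)+1/n\le2/n$.

These primes are at most $C(T+a_0)\log(T+a_0)$. Therefore
$$\log a+C\log\log a\le\log(1/v)+C\log(n\Lambda_g).$$
For the successful prime, (5) and (C3) yield
$$\Psi(g^{[a]})+\ell(g^{[a]})\le-\log W(g)+\ell(g)+C\log(n\Lambda_g).$$
On this event, $\widehat f\in A$ implies
$$\sum_{f\in A}e^{-\ell(f)-\Psi(f)}\ge(n\Lambda_g)^{-C}e^{-\ell(g)}W(g).$$
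Markov's inequality finishes the proof. ∎

**Proof of Proposition 7.** Put $\nu=Q-P$, $P_t=P+t\nu$ and $D=D(P,Q)$. Let $Z_1,\dots,Z_m$ be drawn from $P_t$, and set
$$H(z')=\int h(y,z,z')\,d\nu(z).$$
Lemma 9(a) gives $|H|\le CD$. Since $\frac d{dt}\mathcal L(P_t,y)=2\mathbb EH(Z_2)$, the first bound follows.

For the second, write
$$U=\frac2m\,u(Z_1)+V,\qquad u(z)=\frac1{m-1}\sum_{j\ge2}h(y,z,Z_j),$$
where $V$ depends only on $Z_2,\dots,Z_m$. Let $\widetilde{\mathbb E}$ denote expectation over these variables after tilting their law by $e^{-\beta V}$. Differentiating the product measure and using symmetry gives
$$\frac d{dt}\mathcal L_\beta(P_t,y)=-\frac m\beta\,\frac{\widetilde{\mathbb E}\int e^{-2\beta u/m}\,d\nu}{\widetilde{\mathbb E}\int e^{-2\beta u/m}\,dP_t}.$$

The denominator is $e^{O(\beta/m)}$. Since $\|u\|_{\mathcal A}\le C$, the algebra property gives
$$\|e^{-2\beta u/m}-1+2\beta u/m\|_{\mathcal A}\le C(\beta/m)^2.$$
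We now use $\int d\nu=0$, Lemma 9(a) and the exchangeability of $Z_2,\dots,Z_m$ to obtain
$$\frac d{dt}\mathcal L_\beta(P_t,y)=2\widetilde{\mathbb E}H(Z_2)+O(\beta D/m).$$

Changing $Z_2$ changes $V$ by $O(1/m)$. So the tilted law of $Z_2$ has density $1+O(\beta/m)$ with respect to $P_t$, and $|\widetilde{\mathbb E}H(Z_2)-\mathbb EH(Z_2)|\le C\beta D/m$. Subtract the two derivatives and integrate over $t\in[0,1]$. ∎

**Proof of Theorem 8.** Put $\tau=\beta/m$, and let
$$\zeta_f=\mathcal L_\beta(P_{f|X},Y)-\mathcal L_\beta(P_{f^*|X},Y),\qquad\Delta_\beta(f)=\mathbb E\zeta_f.$$
By Proposition 7, $\zeta_f$ is bounded and
$$\mathbb E\zeta_f^2\le C\Delta(f),\qquad|\Delta_\beta(f)-\Delta(f)|\le C\tau\sqrt{\Delta(f)}.\tag{6}$$
For $\beta_0$ small, a second-order expansion gives $\mathbb Ee^{-\beta(\zeta_f-\zeta_g)}\le e^{-\beta G(f,g)}$, where
$$G(f,g)=\Delta_\beta(f)-\Delta_\beta(g)-\tfrac14\Delta(f)-\tfrac14\Delta(g)\ \ge\ \tfrac12\Delta(f)-\tfrac32\Delta(g)-C\tau^2.\tag{7}$$

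Apply Lemma 6 conditionally on the data, with $\Psi=\beta n\mathcal R_n^{(m)}$. Then $W(f)=\exp\{-\beta\sum_i\mathcal L_\beta(P_{f|X_i},Y_i)\}$. Averaging over the data gives, for every nonrandom $A\subset\mathcal F$,
$$\mathbb P(\widehat f_{m,\beta}\in A)\le\frac2n+(n\Lambda_g)^Ce^{\ell(g)}\sum_{f\in A}e^{-\ell(f)-\beta nG(f,g)}.\tag{8}$$
Take $A=\{f:\Delta(f)>x\}$ and use (7) and (C1). Integrating over $x$ in the bounded range of $\Delta$ proves the theorem. ∎

**Proof of Theorem 3.** The upper bound follows from Theorem 8 and Lemma 2 with $N=\lceil(\beta n)^{1/(\rho+1)}\rceil$.

For the lower bound, put $N=\lceil(\beta n)^{1/(\rho+1)}\log^2n\rceil$ and $\tau=\beta/m$. We show that the worst-case risk is at least $c\max(N^{-\rho},\tau^2)$.

*Case 1: $\tau^2\le N^{-\rho}$.* By Lemma 10(b) and (C1), some $\sigma$ satisfies
$$\sum_{f\in A_\sigma\cap\mathcal F}e^{-\ell(f)}\le e^{-cN}.$$
Take $f^*=f_\sigma$ and $g=g_0$. Then $\ell(g)\le C$, and $\Delta(g)\le CN^{-\rho}\log n$ by Lemma 9(c). By (7) and (8),
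$$\mathbb P(\widehat f_{m,\beta}\in A_\sigma)\le2/n+\exp\{C\log n-cN+C\beta nN^{-\rho}\log n\}.$$
This tends to zero, because $N\ge\log^2n$ and $\beta nN^{-\rho}\le N/\log^2n$. The risk is thus at least $cN^{-\rho}$.

*Case 2: $\tau^2>N^{-\rho}$.* Now $\beta^2\gtrapprox n^{-\rho/(\rho+1)}$, so $\beta n\ge\sqrt n$. It follows that $\beta n\tau^2\ge\beta nN^{-\rho}\ge n^c$.

Take $f^*=\varepsilon_1e_1$, which lies in both models. For $0\le t\le1$, let $g_t=(1+t)f^*$ have law $Q_t$. We show that the entropic loss prefers a slightly overdispersed generator.

These laws lie on a line, where we may take $\phi(z)=\mathbf 1_{[0,z]}\in L^2[0,2]$. Let $F_t$ be the distribution function of $Q_t$. Then $|F_t-F_0|\le t$, so $\Delta(g_t)\le Ct^2$.

The covariance operator $\Sigma_t$ of $\phi$ under $Q_t$ has kernel $F_t(u\wedge v)-F_t(u)F_t(v)$. In Hilbert–Schmidt norm, $\|\Sigma_t\|=(1+t)\|\Sigma_0\|$ and $\|\Sigma_t-\Sigma_0\|\le Ct$. Polarization gives
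$$\langle\Sigma_t,\Sigma_0\rangle\ge(1+t)\|\Sigma_0\|^2-Ct^2.$$

Let $U_t$ be the statistic $U$ computed from $Z_j=g_t(\varepsilon_j)$, with the same draws for all $t$. The Hoeffding decomposition gives
$$\operatorname{Var}(U_t\mid Y)=\frac4m\big\langle\mu_{Q_t}-\phi(Y),\Sigma_t(\mu_{Q_t}-\phi(Y))\big\rangle+\frac{2\|\Sigma_t\|^2}{m(m-1)}.$$
The expected inner product is at least $\langle\Sigma_t,\Sigma_0\rangle$, with equality at $t=0$. For small $t$, therefore,
$$\mathbb E\operatorname{Var}(U_t\mid Y)-\mathbb E\operatorname{Var}(U_0\mid Y)\ge ct/m.\tag{9}$$

Fix $Y=y$ and put $V_t=U_t-\mathbb EU_t$, so that $\Gamma(Q_t,y)=\beta^{-1}\log\mathbb Ee^{-\beta V_t}$. The variable $V_t$ is bounded and uniformly Lipschitz in $t$, with $\mathbb E\dot V_t=0$ and $\mathbb EV_t^2\le C/m$. For almost every $t$,
$$\frac d{dt}\Gamma(Q_t,y)=-\frac{\mathbb E[\dot V_te^{-\beta V_t}]}{\mathbb Ee^{-\beta V_t}}=\frac\beta2\,\frac d{dt}\mathbb EV_t^2+O(\beta^2/m).$$
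Together with (9), and after decreasing $\beta_0$, this shows that $\mathbb E\Gamma(Q_t,Y)-\mathbb E\Gamma(Q_0,Y)\ge c\tau t$ for small $t$.

Choose $t$ to be a power of two comparable to a small multiple of $\tau$. Then $\ell(g_t)\le C\log n$ and
$$\Delta_\beta(g_t)+\tfrac14\Delta(g_t)\le Ct^2-c\tau t\le-c_1\tau^2.$$
By (6), for $c_2$ small, $G(f,g_t)\ge c_1\tau^2/2$ on $A=\{f:\Delta(f)\le c_2\tau^2\}$. Now (8) gives
$$\mathbb P(\widehat f_{m,\beta}\in A)\le2/n+n^Ce^{-c_1\beta n\tau^2/2}\to0.$$
The risk is thus at least $c\tau^2$.

This proves the first display of the theorem. Up to constants, its right side is minimized at $\beta=\beta_0\wedge m(nm)^{-\rho/(3\rho+2)}$, which gives the second. The minimax statement is part of Lemma 10. ∎

**Proof of Theorem 4.** Write criterion (3) as $\ell(f)+\Psi(f)$. Outside an event of probability $C/n$, we have $\max_i|\xi_i|\le n^2$. Lemma 6 then applies conditionally on the data and on all $(\xi_i,\theta_i,T_i)$.

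With $\pi_i(f)=\mathbb E_\varepsilon b_i(f(X_i,\varepsilon))\in[\frac12,\frac34]$, we have
$$W(f)=\prod_iW_i(f),\qquad W_i(f)=\pi_i(f)^{1+T_i}\{1-\pi_i(f)\}^{1-T_i}.$$
Abbreviate $\pi=\pi_i(f)$, $\pi^*=\pi_i(f^*)$ and $R=W_i(f)/W_i(f^*)$. Given $(X_i,\xi_i,\theta_i)$, the label $T_i$ is Bernoulli$(2\pi^*-1)$. Under this conditioning,
$$\mathbb ER=\frac\pi{\pi^*}\Big\{(2\pi^*-1)\frac\pi{\pi^*}+2(1-\pi)\Big\}=1-\Big(1-\frac\pi{\pi^*}\Big)^2.$$
The identity $R^{-1}=2-R+(1-R)^2/R$ then gives $\mathbb ER^{-1}\le1+C(\pi-\pi^*)^2$.

Averaging $(\pi-\pi^*)^2$ over $\theta_i$ and $\xi_i$ gives $D_0^2(P_{f|X_i},P_{f^*|X_i})/128$. By Lemma 9(b) and independence,
$$\mathbb E\frac{W(f)}{W(f^*)}\le e^{-cn\Delta(f)},\qquad\mathbb E\frac{W(f^*)}{W(g)}\le e^{Cn\Delta(g)}.$$

In Lemma 6, factor $W(f)/W(g)$ through $W(f^*)$. Use $\min(1,z)\le\sqrt z$ and Cauchy–Schwarz to obtain
$$\mathbb P\big(\Delta(\widetilde f)>x\big)\le\frac Cn+\exp\Big\{\tfrac12\big[\ell(g)+C\log(n\Lambda_g)+Cn\Delta(g)-cnx\big]\Big\}.$$
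Integration over the bounded range of $\Delta$ gives the oracle inequality, and Lemma 2 gives the rate. ∎

**Proof of Theorem 5(a).** Take $N=\lceil\lambda^{-1/(\gamma+1)}\log^3n\rceil$ in Lemma 10. Under every $f_\sigma$, comparison with the zero network gives
$$s(\check f_{m,\lambda})\le N^{-\gamma}/\lambda\le N/\log^3n.$$
Lemma 10(c) yields the term $\lambda^{\gamma/(\gamma+1)}$.

Put $\beta=1/(n\lambda)$. It remains to prove the bound $\beta^2$ when $\beta^2\ge\lambda^{\gamma/(\gamma+1)}$. In that case,
$$\lambda\le n^{-2/3},\qquad\beta\ge n^{-1/3},\qquad n\beta^3=\beta^2/\lambda\ge n^c.\tag{10}$$

Take $X$ constant, and set
$$r=\lceil\log^5n\rceil,\qquad\kappa=r^{-\lceil\alpha_0\rceil},\qquad f^*=\kappa\varepsilon_1^re_1,\qquad\delta=\beta\kappa^2/r.$$
Then $f^*\in\mathcal G$ and $\delta\approx\beta$. Let $\mathcal T=\{f:\Delta(f)\le\delta^2\}$. We show that $\check f_{m,\lambda}\notin\mathcal T$ with probability $1-o(1)$. By Lemma 9(a),
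$$\mathbb E|f(X,\varepsilon)|\le\mathbb E|Y|+C\delta\le C\kappa/r\qquad(f\in\mathcal T).\tag{11}$$

*Step 1: a minimizer in $\mathcal T$ is small.* We have
$$h(Y,Z,Z')-|Y|=\langle\phi(Z),\phi(Z')\rangle-\langle\phi(Z)+\phi(Z'),\phi(Y)\rangle.$$
By (11) and independence, the simulated loss of $f\in\mathcal T$ minus that of $f^*$ has variance at most $C(\kappa/r)^2$. It is bounded and has nonnegative mean.

Bernstein's inequality and (2) show that, with probability $1-o(1)$, for all $1\le s\le n^2$ and $f\in\mathcal T\cap\mathcal S_s$,
$$\mathcal R_n^{(m)}(f)\ge\mathcal R_n^{(m)}(f^*)-C\frac\kappa r\sqrt{\frac{s\log^2n}n}-C\frac{s\log^2n}n.$$

Comparison with zero gives $s(\check f_{m,\lambda})\le n^2$. The linear interpolant of $f^*$ with $\lceil n^{1/4}\rceil$ pieces has penalized criterion at most $\mathcal R_n^{(m)}(f^*)+Cn^{-5/12}$. For $C_4$ large, (10) now shows that a minimizer in $\mathcal T$ has at most
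$$\bar s=C(\kappa/r)^2n\beta^2\log^2n$$
nonzero coefficients.

*Step 2: every such network has a descent direction.* Split $[0,1]$ into $M=\lceil c_0n\beta^2\kappa^2/r\rceil$ equal cells, where $c_0$ is chosen below. Then
$$\bar s\log^2n=o(M),\qquad rM=o(n),\qquad\lambda M\le2c_0\delta,\qquad\kappa\sqrt{M/(rn)}\ge\sqrt{c_0}\,\delta.$$
We say that a draw lies in a cell if its first coordinate does.

Fix $f\in\mathcal T$ and one observation, with outputs $Z_1,\dots,Z_m$. Let $Z_j^+$ be the output when $\kappa e_1$ is added before truncation, and put
$$a_j=\frac2{m-1}\sum_{j'\ne j}\langle\phi(Z_j^+)-\phi(Z_j),\phi(Z_{j'})-\phi(Y)\rangle.$$
Replacing $Z_j$ by $Z_j^+$ for all $j$ in a set $H$ changes the loss by at most
$$\frac1m\sum_{j\in H}a_j+\kappa\,\frac{|H|(|H|-1)}{m(m-1)}.\tag{12}$$

For a union of cells $G$, let $u_G$ be $1/m$ times the sum of the $a_j$ whose draws lie in $G$. By (4), (11) and Cauchy–Schwarz,
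$$|u_G|\le2\kappa,\qquad\mathbb Eu_G^2\le C\kappa^2/r,\qquad|\mathbb Eu_G|\le2\sqrt{\kappa\Delta(f)}=o(\delta).$$

By (11), at least half of the cells $I$ have $|Z_1|\le\kappa/16$ with probability at least $1/2$, given that the first draw lies in $I$. Fix such a cell. With probability at least $c/M$, only the first draw lies in $I$ and $|Z_1|\le\kappa/16$.

On this event, $mu_I$ equals $|Y-Z_1^+|-|Y-Z_1|$ plus a term free of $Y$. This difference is within $\kappa/8$ of $\kappa-2|Y|$. Moreover, $\mathbb P(|Y|\le\kappa/4)\ge1/2$ and $\mathbb P(|Y|\ge\kappa/2)\ge c/r$. Conditioning on the draws gives
$$\operatorname{Var}u_I\ge c\kappa^2/(rM).$$

Since $rM=o(n)$, (F1) applies to the centered sample mean of $u_I$. Hence $\Phi_f=\max_G(\mathbb Eu_G-\bar u_G)$ satisfies
$$\mathbb E\Phi_f=\frac12\sum_I\mathbb E|\bar u_I-\mathbb Eu_I|\ge c\kappa\sqrt{M/(rn)}\ge4c_1\sqrt{c_0}\,\delta,$$
where $c_1$ does not depend on $c_0$.

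Apply (F2) with $x=C\bar s\log^2n=o(M)$ to each element of an $n^{-3}$-cover of $\mathcal T\cap\mathcal S_{\bar s}$, taken inside that set and before truncation. Both deviation terms are $o(\delta)$, and $\Phi_f$ is $C$-Lipschitz in $f$. So, with probability $1-o(1)$, every $f\in\mathcal T\cap\mathcal S_{\bar s}$ has a set $G$ with
$$\bar u_G\le-c_1\sqrt{c_0}\,\delta.$$

*Step 3: the descent pays for its coefficients.* With probability $1-o(1)$, no draw is within $n^{-3}$ of a cell boundary. With the same probability, at most a fraction $\log n/M$ of the pairs of draws belonging to one observation share a cell.

At the training draws, a parallel subnetwork with $C(J+L)$ coefficients can then add $\kappa e_1$ on any $J$ chosen cells. It uses four ReLU units per cell to form trapezoids, followed by doubling layers.

Choose each cell of $G$ independently with probability $\delta$. By (12), the expected change in the penalized criterion is at most
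$$\delta\Big(-c_1\sqrt{c_0}\,\delta+C\lambda M+\frac{\log n}M\Big)+\kappa\delta^2+C\lambda L.$$
Fix $c_0$ so small that $C\lambda M\le c_1\sqrt{c_0}\,\delta/2$. By (10), $\log n/M=o(\delta)$ and $\lambda L=o(\delta^2)$. Also $\kappa\to0$.

The expected change is therefore negative, and some choice of cells improves on $f$. Thus no element of $\mathcal T$ is a minimizer. Optimizing over $\lambda$ gives the last inequality in (a). ∎

**Proof of Theorem 5(b).** Lemma 10(c) gives the term $N^{-\gamma}$.

For the other term, let $X$ be uniform on the $N$ points $(l/N,0,\dots,0)$, $0\le l<N$. Let $\varepsilon_1$ be Bernoulli$(\frac12+\eta)$, and let the other noise coordinates vanish. Take $f^*=\varepsilon_1e_1$ and $\eta^2=c_0\sqrt{N/(nm)}$, with $c_0$ small.

The class $\mathcal F_{\rm NN}(N)$ interpolates arbitrary values in $\mathcal Y$ at the $2N$ possible inputs. To see this, use a scaled-down linear spline in $x_1+\varepsilon_1/(2N)$, followed by $O(\log n)$ doubling layers. Hence the estimator minimizes the loss separately at each design point $x$, over the pair $(z_0,z_1)$ of outputs at $\varepsilon_1=0$ and $\varepsilon_1=1$.

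Suppose that the squared energy distance $D^2$ at $x$ is at most $\eta^2$. Apply Lemma 9(a) to two fixed narrow bumps around $0$ and $e_1$. It shows that $(z_0,z_1)$ is close to $(0,e_1)$ or to $(e_1,0)$. Let $w$ be the sum of the two distances to that configuration.

In the second configuration, the difference of the mean embeddings is
$$(\tfrac12-\eta)\{\phi(z_0)-\phi(e_1)\}+(\tfrac12+\eta)\phi(z_1)-2\eta\phi(e_1).$$
Expanding its squared norm with (4) gives $D^2\ge4\eta^2+cw-Cw^2-C\eta w\ge4\eta^2$, a contradiction. In the first configuration, the same expansion gives $D^2\ge cw$. Hence
$$|z_0|+|z_1-e_1|\le C\eta^2.$$

Let $n_x$ be the number of observations at $x$, and let $\bar\varepsilon_i$ be the fraction of ones among the draws of observation $i$. Exchanging $z_0$ and $z_1$ changes the summed loss by
$$\sum_{i:X_i=x}(1-2\bar\varepsilon_i)\big(|Y_i-z_1|-|Y_i-z_0|\big)=\sum_{i:X_i=x}V_i+O(n_x\eta^2),$$
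where $V_i=(1-2\bar\varepsilon_i)(1-2|Y_i|)$.

The $V_i$ are independent. They have mean $4\eta^2$, variance of order $1/m+\eta^2$ and bounded kurtosis. The event $1\le n_x\le2n/N$ has probability at least $1/2-1/e$. On this event, (F1) shows that with conditional probability at least $c$, the change is at most
$$Cn_x\eta^2-c\sqrt{n_x/m}<0.$$

This contradicts minimality. So $D^2>\eta^2$ at each $x$ with probability at least $c$, and the risk is at least $c\eta^2$. Optimizing over $N$ gives the last inequality in (b). ∎

### 6.3 Performance under the exact energy loss

Define $\check f_{\infty,\lambda}$ and $\bar f_{\infty,N}$ by replacing $\mathcal R_n^{(m)}(f)$ with $\mathcal R_n(f)=n^{-1}\sum_i\mathcal L(P_{f|X_i},Y_i)$. The following bound uses the standard localization argument, also found in Chai et al. (2026) and Tan et al. (2026). We include it for comparison with Theorem 5.

**Proposition 11.** *Let $\lambda=C_4n^{-1}\log^2n$ and $N=\lceil n^{1/(\gamma+1)}\rceil$. Uniformly over $\mathcal M_1$ and over all noise laws on $[0,1]^k$, both estimators have expected excess risk $\lessapprox n^{-\gamma/(\gamma+1)}$.*

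*Proof.* By Proposition 7, the exact loss of $f$ minus that of $f^*$ is bounded and has second moment at most $C\Delta(f)$. Bernstein's inequality and (2) give, with probability at least $1-1/n$,
$$|\mathcal R_n(f)-\mathcal R_n(f^*)-\Delta(f)|\le\tfrac12\Delta(f)+Cs\log^2n/n$$
for all $1\le s\le n^2$ and $f\in\mathcal S_s$. Both estimators lie in $\mathcal S_{n^2}$. Compare each with the network of Lemma 2, whose error bound does not depend on the noise law. This gives excess risk $\lessapprox N^{-\gamma}+N/n$. ∎

## References

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.* 37.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Chai, J., Fan, J. and Gu, Y. (2026). Neural generative distributional regression. arXiv:2605.02062.

Chen, J., Guo, Z. and Shen, X. (2026). Error analysis of neural-network-based engression. arXiv:2607.27723.

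Donoho, D. L. (2002). The Kolmogorov sampler. Technical report, Stanford University.

Frazier, D. T., Knoblauch, J., Jewson, J. and Drovandi, C. (2024). Exact sampling of Gibbs measures with estimated losses. arXiv:2404.15649.

Huang, J., Xu, G. and Zhu, J. (2026). Theoretical analysis of engression and reverse Markov engression. arXiv:2606.01002.

*Identifiable conditional generative models with monotone Bernstein networks* (2026). arXiv:2612.09302.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.

Kunkel, L., Trabs, M. and Gneiting, T. (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.

Manoj, N. S. and Srebro, N. (2023). Shortest program interpolation learning. *COLT*.

Pic, R., Dombry, C., Naveau, P. and Taillardat, M. (2023). Distributional regression and its evaluation with the CRPS: Bounds and convergence of the minimax risk. *Int. J. Forecast.* 39.

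Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

Schmidt-Hieber, J. and Vu, D. (2024). Correction to "Nonparametric regression using deep neural networks with ReLU activation function". *Ann. Statist.* 52.

Shen, X. and Meinshausen, N. (2025). Engression: extrapolation through the lens of distributional regression. *J. R. Stat. Soc. B* 87.

Székely, G. J. and Rizzo, M. L. (2013). Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference* 143.

Tan, W., Li, B. and Xue, L. (2026). Belted engression: Sufficient dimension reduction for generative distributional regression. arXiv:2609.23789.

Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.

Zhu, X. and Srebro, N. (2025). Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110.
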